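# Global Convergence to Nash Equilibria with Partial Anticipation: The Critical Weight Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract—** In derivative action fictitious play, each player responds to a mixture of a historical average and a forecast. Arslan and Shamma established local convergence. They asked whether it becomes global when the equilibrium is unique, and whether other mechanisms can do better. We allow arbitrary forecasts and determine exactly how much weight they need, and from whom. Play can be made to converge almost surely to a Nash equilibrium in every smoothed game on a given influence graph if and only if every directed cycle contains a player who gives the forecast weight at least $1/2$. Under this condition, a single mechanism works for all such games. In particular, in any two-player game, one player who measures only its own utility can bring an ordinary fictitious player to equilibrium. When the condition fails, there is an open set of games with a unique, strict equilibrium in which every mechanism fails with positive probability, even if it knows the game. The same construction shows that local stability of derivative action does not imply global attraction, even when the equilibrium is unique.

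## I. OVERVIEW

In fictitious play, each player responds to the average of what it has seen [3]. The process need not converge [4], [5], and a general impossibility theorem applies to uncoupled dynamics without auxiliary states [6]. Shamma and Arslan [2] got around this by adding *derivative action*, a simple form of anticipation. Arslan and Shamma [1] extended the idea to players who measure only their own realized utility. The resulting guarantees are local. The paper [1] ends by asking whether local stability implies global attraction when the equilibrium is unique, and whether other mechanisms give stronger results.

Both questions can be posed in one model. As shown in Section II-C, derivative action has each player respond to

$$(1-\gamma)\,(\text{historical average})+\gamma\,(\text{forecast}),$$

where the forecast is an average of recent play. We keep this form, allow any forecast, and give each player its own weight $\gamma_i$. Weight zero is ordinary fictitious play. Theorems 3.1 and 4.1 together give the following characterization.

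> *Forecasts can make play converge almost surely to a Nash equilibrium, in every smoothed game on a given influence graph, if and only if every directed cycle of the graph contains a player with $\gamma_i\ge 1/2$.*

Sufficiency requires neither genericity nor uniqueness, and the remaining players need not anticipate at all. With observed actions, weight $1/2$ means that no action is ever believed to be less than half as likely as its historical frequency. Necessity holds against coupled and fully informed mechanisms, in games with a bounded number of actions per player. Theorem 4.2 uses the same construction to answer the first question of [1] in the negative.

The value $1/2$ has a topological explanation. At this weight, two copies of the learning process can serve as each other's forecast, and they then merge. This produces a continuous symmetric averaging operation on a neighborhood of the reachable states. Such a neighborhood cannot have holes, so it must contain an equilibrium.

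The closest results on higher-order learning are local. Toonsi and Shamma [7] stabilize any regular completely mixed equilibrium with dynamics tuned to the game, and [7], [8] identify limits on local stabilization. Global guarantees are available for hypothesis testing [9], calibrated forecasting [10], and regret testing [11]. In those procedures, all players adopt the new rule and no weight is reserved for the historical average. On the negative side, Viossat [12] gives games in which standard dynamics avoid a unique equilibrium. Our example must also withstand deliberate perturbations of nearly half the belief. Balcan, Blum, and Mansour [13] found a threshold of $1/2$ in a different problem, that of moving certain potential games to efficient equilibria.

Several ideas are borrowed. The homological argument for spaces with an averaging operation is due to Eckmann [14] and is familiar in social choice [15]. Control through a set of nodes meeting every cycle appears in [16], where those nodes are overridden completely. The final stage of our mechanism is a form of hypothesis testing [9]. The counterexample uses the completion signals of asynchronous circuits [17].

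**Notation**

— $\Delta(m)$ is the probability simplex in $\mathcal R^m$, and $\mathbf v^a$ is its $a^{\text{th}}$ vertex.

— $\sigma$ is the logit map, $\sigma(s)^a=e^{s^a}/\sum_b e^{s^b}$.

— $|\cdot|$ is the Euclidean norm, and $\Pi_K$ is Euclidean projection onto a convex set $K$.

— Interiors, balls, and cubes associated with a convex set are taken within its affine hull.

— Subscripts index players and superscripts index components.

## II. SETUP

### A. Games on an Influence Graph

There are finitely many players, and player $\mathcal P_i$ has $m_i\ge2$ actions. An *influence graph* is a directed graph on the players, without loops. In a game on this graph, the utility $U_i$ depends only on $a_i$ and on the actions $a_j$ with $j\to i$. The complete graph imposes no restriction. Every two-player game is a game on a cycle of length two, and Jordan's game [5] is a game on a cycle of length three.

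Let $G_i(p)$ be the vector of expected utilities of the actions of $\mathcal P_i$ against a mixed profile $p$. As in [1], fix a temperature $\tau>0$. A *Nash equilibrium of the smoothed game* is a profile satisfying

$$p_i=\beta_i(p):=\sigma\big(G_i(p)/\tau\big)\quad\text{for all } i.$$

At such a profile, $\mathcal P_i$ can gain at most $\tau\log m_i$ by deviating in the original game.

### B. Action and Utility Measurements

At stage $k=0,1,\dots$, the players independently draw actions $a_i(k)$ from strategies $p_i(k)$. Let $q_i(k)$ be the empirical distribution of the first $k$ actions of $\mathcal P_i$. Each player keeps a statistic $z_i(k)$ in a compact convex set $K_i$, with an arbitrary fixed initial value, and has a response map $\rho_i:K_i\to\Delta(m_i)$. Each player may be of either of two types.

- *Action measurement.* Here $z_i=(q_j)_{j\to i}$, the set $K_i$ is the corresponding product of simplices, and $\rho_i=\beta_i$.

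- *Utility measurement.* The player keeps the estimate $\overline U_i$ of [1]. After playing $a=a_i(k)$, it changes only the component

$$\overline U_i^a(k+1)=\overline U_i^a(k)+\frac{U_i(a(k))-\overline U_i^a(k)}{(k+1)\,p_i^a(k)}.\tag{1}$$

  Here $z_i=\Pi_{K_i}[\overline U_i]$ and $\rho_i(s)=\sigma(s/\tau)$. The *natural* choice of $K_i$ is the convex hull of the vectors $G_i$ at pure profiles. A player who knows only a bound on its utilities may instead use a cube containing this hull in its interior.

Let $H_i(p)$ be $(p_j)_{j\to i}$ for the first type and $G_i(p)$ for the second. On $K=\prod_iK_i$, define

$$F_i(x)=H_i\big((\rho_j(x_j))_j\big).$$

The map $F$ is Lipschitz, and $F_i$ depends only on the $x_j$ with $j\to i$. Since logit responses are completely mixed, $F(K)\subset\operatorname{Int}K$. If $F(z^*)=z^*$, then $(\rho_i(z_i^*))_i$ is a Nash equilibrium of the smoothed game.

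### C. Partial Anticipation

Fix weights $\gamma_i\in[0,1]$. The strategies are

$$p_i(k)=\rho_i(x_i(k)),\qquad x_i(k)=(1-\gamma_i)z_i(k)+\gamma_iu_i(k),\tag{2}$$

where $u_i(k)\in K_i$ is the *forecast*. A *mechanism* is any rule, possibly randomized, that chooses the forecasts before the actions of stage $k$ are drawn. A player with $u_i=z_i$ uses ordinary fictitious play.

By compactness, all action probabilities exceed some $p_{\min}>0$. Hence (1) is a convex combination once $k+1\ge1/p_{\min}$, and $\overline U_i$ is bounded by a deterministic constant. For either type, the unprojected statistic is therefore a running average of bounded signals with conditional means $F_i(x(k))$. Define

$$\bar z(k)=\frac1k\sum_{l<k}F(x(l)).$$

Projection does not increase the distance to $\bar z(k)\in K$. Azuma's inequality and the Borel–Cantelli lemma show that, under any mechanism, almost surely

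$$|z(k)-\bar z(k)|\le k^{-1/3}\quad\text{for all large }k.\tag{3}$$

Derivative action with gain $g$ and filter rate $\lambda>1$ is the rule [1]

$$p_i=\beta_i\big(q+g\lambda(q-r)\big),\qquad r(k+1)=r(k)+\tfrac{\lambda}{k+1}\big(q(k)-r(k)\big).\tag{4}$$

Put $u=\lambda q-(\lambda-1)r$ and $\gamma=g\lambda/(\lambda-1)$. Substitution gives

$$q+g\lambda(q-r)=(1-\gamma)q+\gamma u,\qquad u(k+1)=u(k)+\tfrac{\lambda}{k+1}\big(\mathbf v^{a(k)}-u(k)\big).\tag{5}$$

Thus, for $\gamma\le1$ and apart from a vanishing initial transient, derivative action is the case of (2) in which the forecast is a faster average of play.

## III. SUFFICIENCY OF WEIGHT ONE HALF

Let $S=\{i:\gamma_i\ge1/2\}$, and let $O$ be the set of other players. Write $z=(z_S,z_O)$ and $K_S=\prod_{i\in S}K_i$.

**Theorem 3.1:** *Suppose that $S$ meets every directed cycle of the influence graph. There is a mechanism with the following properties.*

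1) *It depends only on $K_S$ and the weights, and it reads only $z_S$. The players in $O$ use ordinary fictitious play.*
2) *For every game on the graph and every $\tau>0$, the profile $p(k)$ converges almost surely to a Nash equilibrium of the smoothed game. Moreover, $u_i(k)-z_i(k)\to0$ for every $i$.*

When $S$ has one member, the mechanism needs no communication. That player can run it from its own utility measurements and a bound on its utilities. This covers all two-player games and all games on a directed cycle.

For $i\in S$ and any $u_i\in K_i$, the forecast $z_i+(u_i-z_i)/(2\gamma_i)$ lies in $K_i$ and produces $x_i=(z_i+u_i)/2$. We may therefore assume throughout this section that $\gamma_i=1/2$ on $S$.

### A. Continuous-Time Analysis

The mean dynamics are

$$\dot z=F(x_S,z_O)-z,\qquad x_S=\tfrac12(z_S+u),\tag{6}$$

where $u(t)\in K_S$ is piecewise continuous.

The graph restricted to $O$ is acyclic. Rank its players $1,\dots,|O|$ so that edges increase rank, and give rank $|O|+1$ to all players in $S$. Let $\Lambda\ge1$ be a Lipschitz constant of $F$ in the norm $\max_i|z_i|$, and define

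$$\|z\|=\max_i\,(2\Lambda)^{-\operatorname{rank}(i)}|z_i|.$$

Among the coordinates in $O$, each $F_i$ depends only on those of lower rank. Consequently,

$$\|F(x_S,z_O)-F(x_S,z'_O)\|\le\tfrac12\|z-z'\|.\tag{7}$$

Two solutions of the first equation of (6) that are driven by the *same* signal $x_S(t)$ therefore satisfy

$$\|z(t)-z'(t)\|\le e^{-t/2}\|z(0)-z'(0)\|.\tag{8}$$

**Theorem 3.2:** *Let $F:K\to\operatorname{Int}K$ be any Lipschitz map satisfying (7). For every initial state in $K$, there is a forecast signal under which the solution of (6) converges to a fixed point $z^*$ of $F$, with $u(t)\to z_S^*$.*

*Proof:* Solutions enter $\operatorname{Int}K$ immediately, so assume that the initial state $z^0$ is interior. Let $K_\eta$ be the convex set of points whose closed $\eta$-ball in the norm $\|\cdot\|$ lies in $K$. Choose $\eta>0$ so that $K_{2\eta}$ contains $z^0$ and $F(K)$. Then $K_\eta$ and $K_{2\eta}$ are forward invariant under every signal.

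Let $R\subset K_{2\eta}$ be the set of states reachable from $z^0$ under (6), and let

$$\mathcal N=\{z:\operatorname{dist}(z,R)<\eta\}\subset K_\eta .$$

This set is open and path connected. Let $\Phi_t$ be the flow of $\dot z=F(z)-z$.

*1) Two copies.* Take $z,z'\in\mathcal N$. Run (6) from both points, with each copy using the $S$-component of the other as its forecast. Both copies remain in $K_\eta$, and both are driven by

$$x_S(t)=\tfrac12\big(z_S(t)+z'_S(t)\big).$$

Choose $\zeta\in R$ with $\|\zeta-z\|<\eta$, and drive a third solution $\zeta(t)$ by the same signal. By (8), $\|\zeta(t)-z(t)\|<e^{-t/2}\eta$. The forecast required by the third solution is

$$2x_S(t)-\zeta_S(t)=z'_S(t)+\big(z_S(t)-\zeta_S(t)\big).$$

This lies in $K_S$ because $z'(t)\in K_\eta$. Hence $\zeta(t)\in R$, and

$$\operatorname{dist}(z(t),R)<e^{-t/2}\eta.\tag{9}$$

When $z'=z$, both copies equal $\Phi_t(z)$. Thus $\Phi_t$ maps $\mathcal N$ into itself, and for $t>0$ it maps $\mathcal N$ into a compact subset of $\mathcal N$.

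*2) An averaging operation.* Choose $T$ with $e^{-T/2}(\eta+\operatorname{diam}K)<\eta$, and set

$$\mu(z,z')=\tfrac12\big(z(T)+z'(T)\big).$$

By (8) and (9), $\mu$ is a continuous map from $\mathcal N\times\mathcal N$ to $\mathcal N$. It is symmetric in its arguments. Its restriction to the diagonal is $\Phi_T$, which the flow makes homotopic to the identity of $\mathcal N$.

*3) Homology.* We use the Künneth, universal coefficient, and Lefschetz theorems in their standard forms [18]. Suppose that $H_d(\mathcal N;\mathbb Z/2)\neq0$ for some $d\ge1$, and take the least such $d$. Define

$$\iota_1(z)=(z,z^0),\qquad \iota_2(z)=(z^0,z),\qquad \iota(z)=(z,z).$$

By the Künneth formula and the minimality of $d$, a class in $H_d(\mathcal N\times\mathcal N;\mathbb Z/2)$ is determined by its two projections. Hence $\iota_*\alpha=\iota_{1*}\alpha+\iota_{2*}\alpha$ for every $\alpha\in H_d(\mathcal N;\mathbb Z/2)$. Symmetry gives $\mu\iota_1=\mu\iota_2$, and so

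$$\alpha=(\mu\iota)_*\alpha=2\,(\mu\iota_1)_*\alpha=0.$$

This contradiction shows that $H_d(\mathcal N;\mathbb Z/2)=0$ for all $d\ge1$.

Fix $t>0$ and choose a finite polyhedron $P$ with $\Phi_t(\mathcal N)\subset P\subset\mathcal N$. Up to homotopy, the identity of $\mathcal N$ factors through $P$. The integral homology groups of $\mathcal N$ are therefore finitely generated. By the universal coefficient theorem, they have rank zero in positive degrees. Thus $H_d(\mathcal N;\mathbb Q)=0$ for $d\ge1$.

*4) A reachable equilibrium.* The map $\Phi_t:P\to P$ factors through $\mathcal N$. It therefore induces zero on rational homology in positive degrees, and it has trace one in degree zero. Its Lefschetz number is one, so it has a fixed point $w_t$. Applying (9) at multiples of $t$ shows that $w_t$ lies in the closure of $R$. Also,

$$\frac1t\int_0^t\big(F(\Phi_s(w_t))-\Phi_s(w_t)\big)\,ds=0.$$

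Any limit point $z^*$ of $w_t$ as $t\to0$ is thus a fixed point of $F$ in the closure of $R$.

Steer the state to within $\eta$ of $z^*$, and then hold $x_S=z_S^*$. By (8), the state stays within $\eta$ of $z^*$ and converges to it. The required forecast $2z_S^*-z_S(t)$ lies in $K_S$ and converges to $z_S^*$. ∎

### B. A Discrete-Time Mechanism with Almost Sure Convergence

The signal in Theorem 3.2 depends on the game. The following mechanism finds a suitable signal by trial.

A *plan* consists of a positive integer $h$, a positive rational $T$, and a step function $u:[0,T]\to K_S$. The step function has rational jump times and takes values in a fixed countable dense set. Fix a distribution that gives positive probability to each of the countably many plans.

From stage 2 onward, the mechanism operates in rounds. A round beginning at stage $k_0$ draws a new plan and proceeds as follows.

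1) *Steering.* Use the forecast $u(\log(k/k_0))$ while $k\le k_0e^T$.

2) *Search.* Take the closed cube of side $4^{-h}$ centered at the current $z_S$. Make it the root of a tree by repeatedly subdividing cubes into closed cubes of one quarter the side. Traverse the tree depth first, visiting the children of a cube only if it passes the following test.

3) *Test.* To test a cube with center $x$ and side $4^{-j}$, starting at stage $k$, hold $x_S=x$ until stage $k^2$ by using the forecast $2x-z_S$. The cube passes if $|z_S(k^2)-x|\le2^{-j}$.

The round ends when the search is exhausted, or as soon as a required forecast would lie outside $K_S$.

*Proof of Theorem 3.1:* Work on the almost sure event (3). Below, $C$ denotes constants depending only on $F$ and $K$.

By (7), for each $x\in K_S$ the map $z\mapsto F(x,z_O)$ has a unique fixed point $Z(x)$, and $Z$ is Lipschitz. The fixed points of $F$ are exactly the points $Z(x)$ with $Z_S(x)=x$.

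Suppose that $k$ is large and that $|x_S(l)-x|\le\delta$ for $k\le l<k'$. By (3) and (7), the distance $d(l)=\|\bar z(l)-Z(x)\|$ satisfies

$$d(l+1)\le\Big(1-\frac1{2(l+1)}\Big)d(l)+\frac{C(\delta+k^{-1/3})}{l+1}.$$

Iterating gives

$$|z(k')-Z(x)|\le C\Big[(k/k')^{1/2}\,|z(k)-Z(x)|+\delta+k^{-1/3}\Big].\tag{10}$$

If $S$ is empty or $K_S$ is a point, (10) already proves the theorem. Otherwise, we establish two claims.

*1) A round that never ends converges to an equilibrium.* The tree is finitely branching. An infinite depth-first search therefore eventually remains, at each depth, below a single cube that has passed. These cubes are nested, so $x_S(k)$ converges to a point $x^*$.

Apply (10) to their tests, with $\delta=0$ and $k'=k^2$. Their centers $x$ satisfy $|Z_S(x)-x|\to0$, and hence $Z_S(x^*)=x^*$. Applying (10) with $x=x^*$ then gives $z(k)\to Z(x^*)$. The assertions about $p(k)$ and the forecasts follow.

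*2) Almost surely, some round never ends.* Fix a large $h$, depending on the game. By Theorem 3.2, each initial state can be steered under (6) arbitrarily close to a fixed point. Approximate the signal in $L^1$ by a step function of the permitted form. By continuous dependence, one plan then steers a whole neighborhood of the initial state to within $4^{-h}/4$ of that fixed point. By compactness, finitely many such plans, all with this $h$, serve all of $K$.

Call a round *good* if it draws a plan from this finite list that serves its initial state. Given the past, each round is good with probability bounded away from zero. By the conditional Borel–Cantelli lemma, if there are infinitely many rounds, then almost surely infinitely many are good. It suffices to show that a good round with sufficiently large $k_0$ never ends.

During steering, $\bar z$ follows an Euler scheme for (6) in logarithmic time. Its steps and, by (3), its perturbations vanish as $k_0\to\infty$. By Gronwall's inequality, a sufficiently late good round begins its search within $4^{-h}/2$ of a fixed point $z^*$. The root cube thus contains $z_S^*$.

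All tested centers lie within $C4^{-h}$ of $z_S^*$. By (10), the state stays within $C4^{-h}$ of $z^*$ once $k_0$ is large. The required forecasts therefore stay within $C4^{-h}$ of $z_S^*$. Since $F(K)$ is a compact subset of $\operatorname{Int}K$, they lie in $K_S$ when $h$ is large.

Finally, consider a cube of side $4^{-j}$ that contains $z_S^*$. Its test, if it occurs, starts at a stage $k\ge k_0^{2^{j-h}}$. By (10) and the Lipschitz property of $Z$, its center $x$ satisfies

$$|z_S(k^2)-x|\le C\big(4^{-j}+k^{-1/3}\big)\le2^{-j}.$$

The last inequality holds for all $j\ge h$ if first $h$ and then $k_0$ are large. Every such cube passes when tested. These cubes include an infinite branch of the tree, so the search is never exhausted. ∎

If the members of $S$ measure actions and all actions are public, no shared random device is needed. Enumerate the plans, and begin each round with ordinary play until a designated player uses its first action. Let the waiting time select the plan. Plan number $\nu$ then has conditional probability at least $p_{\min}^{\nu}$, and the wait changes $\bar z$ by $O(\nu/k_0)$. The proof is unaffected. As with derivative action, each player can then compute its forecast from observed play alone.

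## IV. NECESSITY OF WEIGHT ONE HALF

**Theorem 4.1:** *Suppose that some directed cycle contains only players with $\gamma_i<1/2$, and that those among them who measure utilities use the natural sets $K_i$. There is a nonempty open set of games on the graph, with at most 125 actions per player, such that each of these games has the following properties.*

1) *It has a unique Nash equilibrium, which is strict.*
2) *For all sufficiently small $\tau$, the smoothed game has a unique Nash equilibrium $p^*$, and there is $c>0$ such that every mechanism satisfies*

$$\operatorname{Prob}\big[\lim_{k\to\infty}p(k)=p^*\big]\le1-c.$$

### A. Construction of the Game

Label the cycle $\mathcal P_0\to\mathcal P_1\to\cdots\to\mathcal P_L\to\mathcal P_0$, where $L\ge1$. Players outside it have two actions, one of which is strictly dominant. Fix

$$0<\theta\le\tfrac14,\qquad \kappa=\tfrac\theta2\big(\tfrac\theta4\big)^L,\qquad 0<\varepsilon\le\kappa.$$

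For $m\ge1$, player $\mathcal P_m$ chooses three signs $a_m=(a_m^1,a_m^2,a_m^*)\in\{-1,1\}^3$. Player $\mathcal P_0$ chooses three *readings* $b=(b^1,b^2,b^*)\in\{-2,-1,0,1,2\}^3$. For any such triple, extend the numerical superscripts modulo 4 by the convention

$$b^{j+2}=-b^j.$$

Each player has an *output* $o_m$. For $m\ge1$, set $o_m=a_m$. The output of $\mathcal P_0$ is

$$o_0^*=\begin{cases}1,& b^*\ge1\text{ and }(b^1,b^2)\ne(0,0);\\-1,&\text{otherwise,}\end{cases}$$

and, for $j=1,2$,

$$o_0^j=\begin{cases}1,& b^*=-2;\\ \operatorname{sign}b^{j-1},& b^*\ne-2\text{ and }|b^{j-1}|=2;\\ \operatorname{sign}b^{j},&\text{otherwise,}\end{cases}\tag{11}$$

with $\operatorname{sign}0=0$. When $b^*\neq-2$, formula (11) holds for every $j$ modulo 4. In words, each coordinate holds its own sign unless the preceding coordinate has an extreme reading.

The *base game* has utilities

$$U_0=\sum_{j\in\{1,2,*\}}\big(b^ja_L^j-\psi(|b^j|)\big),\qquad U_m=\sum_{j\in\{1,2,*\}}a_m^j\,o_{m-1}^j\quad(m\ge1),$$

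where $\psi(0)=0$, $\psi(1)=\theta$, and $\psi(2)=\theta+1-\varepsilon$. These utilities have the pairwise structure assumed in [1].

Each player $\mathcal P_m$ with $m\ge1$ wants to copy its predecessor's output. The readings $b^j=-2,-1,0,1,2$ are optimal precisely when the mean of $a_L^j$ lies, respectively, in

$$[-1,-1+\varepsilon],\quad[-1+\varepsilon,-\theta],\quad[-\theta,\theta],\quad[\theta,1-\varepsilon],\quad[1-\varepsilon,1].$$

**Lemma 4.1:** *The base game has a unique Nash equilibrium. It is strict, with $a_m=(1,1,-1)$ for $m\ge1$ and $b=(2,2,-2)$.*

*Proof:* Consider an equilibrium, and let $M^j=\mathbf E[a_L^j]$. If $\mathbf E[o_0^j]\ne0$, every copying player uses its sign, and $M^j$ equals that sign. In particular, $|M^j|<1$ implies $\mathbf E[o_0^j]=0$.

Suppose that $b^*=-2$ has probability zero. We claim that if $b^j=2$ has positive probability for a numerical index $j$, then so does $b^{j+1}=2$. The hypothesis gives $M^j\ge1-\varepsilon$ and $b^j\in\{1,2\}$. There are two cases.

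- If $M^j=1$, then $b^j=2$ surely. Hence $o_0^{j+1}=1$, so $M^{j+1}=1$ and $b^{j+1}=2$.
- If $M^j<1$, then $\mathbf E[o_0^j]=0$. By (11), this requires $b^{j-1}=-2$ with positive probability. That event is $b^{j+1}=2$.

Applying the claim twice would give $M^j\ge1-\varepsilon$ and $M^{j+2}\ge1-\varepsilon$, although $M^{j+2}=-M^j$. Thus $|b^j|\le1$ surely for every numerical $j$.

It follows that $|M^j|<1$ and $\mathbf E[\operatorname{sign}b^j]=0$. Since $b^j$ takes at most two adjacent values, $b^1=b^2=0$ surely. But then $o_0^*=-1$, so $M^*=-1$ and $b^*=-2$, a contradiction.

Hence $b^*=-2$ has positive probability, which forces $b^*\le-1$ surely. We obtain in turn $o_0^*=-1$, $M^*=-1$, $b^*=-2$, and $o_0^1=o_0^2=1$. This determines the stated profile, at which every best response is unique. ∎

By upper semicontinuity of equilibria and strictness, Lemma 4.1 holds for all sufficiently nearby games. In any one of them, all smoothed equilibria approach the strict equilibrium as $\tau\to0$. On a fixed convex neighborhood of that equilibrium,

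$$D\beta=O\big(\tau^{-1}e^{-c_0/\tau}\big)\quad\text{for some }c_0>0.\tag{12}$$

For small $\tau$, the smoothed equilibrium $p^*$ is therefore unique, and it gives $a_L^*=-1$ probability greater than $1/2$.

### B. A Trap for Beliefs

A *belief* of a player on the cycle is a vector $x$, indexed by its predecessor's actions, whose entries sum to one. Let $q$ be the predecessor's empirical distribution. Call $x$ *conservative* if, for every set $A$ of actions,

$$q(A)\le\theta\ \Rightarrow\ x(A)\le\tfrac12-\theta,\qquad\quad q(A)\ge\kappa\ \Rightarrow\ x(A)\ge\varepsilon.\tag{13}$$

Call an action *poor* if, in the base game, it earns at least $\varepsilon$ less than a best response to $x$.

Let $a^\circ$ be the profile in which every player on the cycle chooses $(1,-1,1)$. Every output at this profile is also $(1,-1,1)$.

**Lemma 4.2:** *Consider a sequence of play in which some stages are declared exceptional and the rest regular. Suppose that, for some $k_0\ge1$:*

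1) *For every $k\ge k_0$, at most $\theta k/2$ of the first $k$ stages are exceptional.*
2) *The profile $a^\circ$ is played at every regular stage before $k_0$.*
3) *At every regular stage from $k_0$ onward, each player on the cycle uses an action that is not poor against some conservative belief.*

*Then $a_L^*=1$ at every regular stage.*

*Proof:* Let $N_m^j(k)$ count the regular stages before $k$ at which $o_m^j\ne1$. Say that $(m,j)$ is *quiet* at $k$ if $N_m^j(k)\le\theta k/2$. Player indices are read cyclically.

If $(m,j)$ is quiet, the events $\{o_m^j\ne1\}$ and $\{o_m^j=-1\}$ both have empirical frequency at most $\theta$. By (13), the believed mean of this output is

$$1-x(o_m^j\ne1)-x(o_m^j=-1)\ge2\theta.$$

If instead $N_L^j(k)\ge\kappa k$, the believed mean of $a_L^j$ is at most $1-2\varepsilon$. Since poor actions are avoided, the following hold at every regular stage $k\ge k_0$.

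(a) If $(m,j)$ is quiet and $m<L$, then $o_{m+1}^j=1$.

(b) If $(L,j)$ is quiet, then $b^j\ge1$.

(c) If $N_L^j(k)\ge\kappa k$, then $b^j\ne2$.

For $j$ modulo 4, say that play is in *phase $j$* at $k$ if:

(P1) $(m,*)$ and $(m,j-1)$ are quiet for every $m$;

(P2) $N_m^j(k)\le(4/\theta)N_{m-1}^j(k)$ for every $m$;

(P3) $N_L^j(k)\ge\kappa k$.

By assumptions 1 and 2, play is in phase 2 at $k_0$. We show that phase $j$ at $k$ leads to phase $j$ or $j+1$ at $k+1$.

An exceptional stage leaves all counts unchanged and so preserves (P1) and (P2). At a regular stage, (b) and (c) give

$$b^*\ge1,\qquad b^{j-1}\ge1,\qquad b^{j-2}=-b^j\ne-2.$$

Thus $o_0^*=o_0^{j-1}=1$. Together with (a), this shows that none of the counts in (P1) increases.

The count $N_m^j$ can increase only if $(m-1,j)$ is not quiet. For $m\ge1$ this is (a), and for $m=0$ it follows from (b), (11), and the preceding display. In that event,

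$$N_m^j(k+1)\le2k\le(4/\theta)N_{m-1}^j(k).$$

Counts never decrease, so (P2) is preserved as well.

If (P3) holds at $k+1$, the phase is still $j$. Otherwise, iterating (P2) gives, for every $m$,

$$N_m^j(k+1)\le(4/\theta)^L\kappa\,(k+1)=\theta(k+1)/2.$$

This establishes (P1) for phase $j+1$. Since $o_m^{j+1}=-o_m^{j-1}$, every regular stage is counted by $N_m^{j+1}$ or $N_m^{j-1}$. Hence $N_m^{j+1}(k+1)\ge(1-\theta)(k+1)$ for every $m$, which gives (P2) and (P3) for phase $j+1$.

Thus $(L-1,*)$ is always quiet, and (a) completes the proof. ∎

### C. Positive Probability of Non-Convergence

*Proof of Theorem 4.1:* Let $\gamma<1/2$ be the largest weight on the cycle. Take $\theta=(1-2\gamma)/4$ and $\varepsilon=\kappa/2$. Then every belief $(1-\gamma_i)q+\gamma_iu$, with $u$ a probability vector, is conservative.

Consider games whose utilities are within $\delta$ of the base game, where $\delta$ is sufficiently small, independently of $\tau$. The uniqueness assertions were proved in Section IV-A.

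Call a stage *accurate* if each player on the cycle uses a strategy $\sigma(s/\tau)$ in which $s$ is, entry by entry, within $\varepsilon/4$ of the base utility vector against a conservative belief. At an accurate stage, each poor action has probability at most $e^{-\varepsilon/(2\tau)}$. Fix $\tau$ so small that the probability of any poor action on the cycle is at most $\theta/8$.

We prescribe an opening of length $k_0$, made of blocks of length $B$. In each block, every player on the cycle tries each of its actions once while the others play $a^\circ$. These trials are declared exceptional. At all other stages of the opening, $a^\circ$ is played. For large $B$, there are at most $\theta k_0/4$ trials. Under any mechanism, the opening has probability at least $p_{\min}^{(L+1)k_0}$. Condition on it.

Players who measure actions always meet the accuracy requirement. For a player who measures utilities, let $G_i^\circ$ be its base utility vector, which is linear in its predecessor's distribution. Define

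$$E_i(k)=\overline U_i(k)-G_i^\circ(q(k)).$$

Every point of the natural set $K_i$ is within $O(\delta)$ of $G_i^\circ(u)$ for some probability vector $u$, and $G_i^\circ(q)$ is within $O(\delta)$ of $K_i$. The accuracy requirement is therefore met whenever $|E_i(k)|$ and $\delta$ are at most a sufficiently small multiple of $\varepsilon$.

During the opening, the steps in (1) lie between $1/(k+1)$ and $1/((k+1)p_{\min})$. Each action other than $a_i^\circ$ is sampled once per block, always against $a^\circ$. Its steps have divergent sum, so its estimate approaches the corresponding entry of $G_i^\circ(a^\circ)$ up to $O(\delta)$.

The action $a_i^\circ$ is sampled $B-O(1)$ times per block, and only $O(1)$ of these samples are against a different profile. They carry a fraction $O(1/(Bp_{\min}))$ of its step weight in each late block. Since $q(k_0)$ is within $O(1/B)$ of $a^\circ$, we obtain

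$$|E_i(k_0)|\le O(\delta)+O\big(1/(Bp_{\min})\big)+o(1)\qquad(k_0\to\infty),$$

uniformly over mechanisms.

After the opening, the increments of $kE_i(k)$ are bounded and have conditional mean $O(\delta)$. Choose $B$ and then $k_0$ large. Azuma's inequality, summed over $k\ge k_0$, shows that all stages after the opening are accurate with conditional probability at least $3/4$.

Declare a stage after the opening exceptional if it is accurate and a poor action is used. Each stage is exceptional with conditional probability at most $\theta/8$. By the same inequality, with conditional probability at least $3/4$, there are at most $\theta k/4$ such stages before $k$, simultaneously for all $k$.

With conditional probability at least $1/2$, therefore, Lemma 4.2 applies. The frequency of $a_L^*=-1$ then stays at most $\theta/2$ forever. On the other hand, convergence of $p(k)$ to $p^*$ almost surely implies that this frequency has a limit greater than $1/2$. The theorem follows with $c=\frac12p_{\min}^{(L+1)k_0}$. ∎

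### D. Local and Global Stability of Derivative Action

Lemma 4.2 uses only (13). Derivative action satisfies (13), for suitable constants, even when its weight exceeds $1/2$. The reason is that its forecast never makes a sufficiently rare action likely. Its continuous-time form is [1]

$$\dot q=\beta(q+g\dot r)-q,\qquad \dot r=\lambda(q-r).\tag{14}$$

**Theorem 4.2:** *Let $0\le g<1$ and $\lambda>1/(1-g)$. There is a $125\times8$ game with a unique Nash equilibrium such that, for all sufficiently small $\tau$:*

1) *The smoothed game has a unique Nash equilibrium $p^*$, and $(p^*,p^*)$ is locally exponentially stable under (14).*
2) *The discrete-time rule (4) fails to converge to $p^*$ with positive probability.*
3) *The equilibrium is not globally attractive under (14), or under its utility measurement counterpart in [1].*

*Proof:* Here $\gamma=g\lambda/(\lambda-1)<1$. Use the base game with

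$$L=1,\qquad\theta=\frac1{4(2+g\lambda)},\qquad\varepsilon=\frac{(1-\gamma)\kappa}2.$$

By (12), the linearization of (14) tends, as $\tau\to0$, to a block triangular matrix with eigenvalues $-1$ and $-\lambda$. Together with Section IV-A, this proves part 1.

Once $k+1\ge\lambda$, the recursions for $r$ and $u$ in (4) and (5) are convex combinations with probability vectors. Their negative parts therefore vanish, uniformly over histories. Hence the belief $x=q+g\lambda(q-r)$ satisfies, componentwise,

$$(1-\gamma)q-o(1)\le x\le(1+g\lambda)q+o(1).$$

These beliefs are uniformly bounded, and they are conservative from some deterministic stage onward. The argument of Section IV-C now gives part 2.

The limit set of the bounded stochastic approximation $(q(k),r(k))$ is almost surely a compact invariant set of (14) [19], and it lies in the product of simplices. If the stable equilibrium attracted that whole product, it would be the only such set, contradicting part 2.

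Finally, in a two-player game the linear map $(q,r)\mapsto(G(q),G(r))$ sends solutions of (14) to solutions of the utility measurement dynamics and preserves the strategies [1]. A non-convergent solution of the former thus gives one of the latter. ∎

## V. CONCLUDING REMARKS

Global convergence in all games requires exactly that one player on each cycle of influence weigh its forecast at least as heavily as its experience.

Theorem 3.2 also has a population interpretation. Take $K$ to be the set of mixed profiles, $F=\beta$, and $O$ empty. Then (6) describes populations in which half the agents follow the logit dynamics and the other half play $u$. The second half can always lead the whole population to a smoothed equilibrium, at which its own play is also a smoothed best response.

The mechanism of Section III-B is a search procedure, and we have not bounded its convergence time. It shows what forecasts can achieve, but it is not as simple as derivative action. Two questions remain: 1) whether a comparably simple forecast attains the threshold, and 2) whether several anticipating players who measure only utilities can attain it without pooling their statistics.
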